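# Passive Physics-Driven Learning at the Landauer Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an unknown physical system can be trained by stochastic gradient descent without measurement, without feedback, and at the lowest energy cost that thermodynamics allows. Agnostic Equilibrium Propagation (Æqprop) needs a homeostatic controller for every parameter. In *Passive Æqprop*, all these controllers are replaced by gears that follow one global periodic signal. The signal acts only on the kinetics of the system and supplies no energy. The guarantees hold at positive temperature, in finite time, and for energies with many local minima. As the procedure is slowed down, its total work converges to the Landauer bound. A variant with momentum trains $d$ parameters to accuracy $\delta$ for a work of $d\,k_BT\log(1/\delta)+O(1)$, which is optimal even among procedures that know the system and the solution. We also prove that the dissipation has the best possible dependence on the training time and the nudging strength.

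## 1 Introduction

Research on physical learning pursues two goals: that matter should compute its own parameter updates, and that it should do so with very little energy.

Equilibrium propagation (Eqprop) obtains the gradient of a loss by comparing a free equilibrium of the system with an equilibrium nudged towards the target (Scellier and Bengio, 2017). Agnostic Eqprop (Æqprop) goes further: the system carries out the update itself, and no model of it is needed (Scellier et al., 2022).

Three obstacles remain. First, Æqprop relies on homeostatic control, that is, on a sensor, an actuator and a feedback loop for each parameter. Its authors identify this as a limiting assumption, and doubt that parameters can be trained without being monitored and controlled. Second, its analysis is at zero temperature and requires the system to stay on one branch of minimizers. Third, its energy cost is unknown. The second law bounds the cost of learning from below (Goldt and Seifert, 2017), but known physical rules stay far from this bound. In the synapse model of Falk et al. (2025), more accurate updates require more dissipation. The networks of Tkachenko (2025) exceed the information-theoretic bound by three to four orders of magnitude.

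We introduce *Passive Æqprop*, which addresses all three. Each parameter is attached to a spring through a gear, and all gears share one ratio. For each training example:

1. the gear ratio is raised slightly while the output is free;
2. the ratio is lowered back while the output is nudged towards the target.

In the first phase the springs push the parameters up the free energy landscape. In the second, the parameters descend the nudged landscape and recharge the springs. The unknown energy cancels between the two phases, and the gradient of the loss remains.

We prove that this cycle performs stochastic gradient descent (SGD) on the loss of the system as it is actually operated (Theorem 1). Its dissipation vanishes as it is slowed down, so its work attains the Landauer bound (Theorem 2). With momentum, it attains the minimal work of training to a given accuracy, up to an additive constant (Theorem 3). In time $\tau$ and with nudging $\beta$, it dissipates $O(1/(\beta^2\tau))$, which is optimal for systems powered by the nudge (Theorem 4).

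## 2 Passive Æqprop: Gradient Descent without Measurement or Feedback

Consider a system with parameters $\theta\in\mathbb R^d$, state $s$, input $x$ and unknown energy $E(\theta,x,s)$. A cost $C(s,y)$ compares the state with a desired output $y$. The temperature is $T>0$, in units where $k_B=1$.

To each parameter $\theta_k$ we attach a spring with extension $a_k$. With nudging $\beta$, the global energy is

$$\mathcal E=\tfrac12|a|^2+E(\theta,x,s)+\beta\,C(s,y).\tag{1}$$

The attachment is a gear of ratio $r$: when $a_k$ moves by $da_k$, the parameter $\theta_k$ moves by $r\,da_k$. The resulting overdamped Langevin dynamics is

$$\begin{aligned}
ds&=-\nabla_s\mathcal E\,dt+\sqrt{2T}\,dB^s,\\
da&=-(a+r\nabla_\theta E)\,dt+\sqrt{2T}\,dB^a,\\
d\theta&=r\,da-\iota\nabla_\theta E\,dt+\sqrt{2T\iota}\,dB^\theta .
\end{aligned}\tag{2}$$

The Brownian motions are independent, and $\iota\in[0,1]$ measures how much the gears slip. Equivalently, each pair $(\theta_k,a_k)$ is a point in a plane with anisotropic friction, whose easy axis is $(r,1)$. The dynamics satisfies detailed balance for every $r$. Since $r$ does not appear in (1), changing it takes no work.

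We call

$$u:=\theta-ra$$

the *memory*. Without slip it is constant as long as $r$ is. At fixed $u$ the spring energy is $|u-\theta|^2/2r^2$, so (1) is the global energy of Æqprop with coupling $\varepsilon=r^2$. Here, however, the operator can neither read nor set $u$.

Write $\langle\cdot\rangle$ for the Gibbs average over $(a,s)$ at fixed $u$, and $\Phi:=-T\log\int e^{-\mathcal E/T}da\,ds$ for the free energy. Inference uses a resting ratio $r_0>0$ and no nudging. The loss and the objective are therefore

$$\mathcal L(u,x,y):=\langle C(s,y)\rangle_{r=r_0,\ \beta=0},\qquad J(u):=\mathbb E_{(x,y)}\,\mathcal L(u,x,y).\tag{3}$$

The operator has three abilities:

- setting the input $x$;
- setting the target $y$ and the nudging $\beta$;
- setting the single number $r$.

**The Passive Æqprop procedure.** Fix $h,\beta\in(0,1]$. Step $n$ consists of five strokes.

1. Move the input and the target to $(x_n,y_n)$, with no nudging.
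2. Raise the gear ratio from $r_0$ to $r_0+h$.
3. Raise the nudging from $0$ to $\beta$.
4. Lower the gear ratio back to $r_0$.
5. Lower the nudging back to $0$.

Each stroke is a linear ramp of duration $P$. The run starts from resting settings $(r_0,x_0,y_0,0)$, with $(a,s)$ at equilibrium given the initial memory $u_0$. After $N$ steps, a last stroke restores $(x_0,y_0)$. We write $u_n$ for the memory after step $n$, and $\tau$ for the total time.

Let $\lambda(t)$ collect the four settings at time $t$. All errors due to finite speed and slip are controlled by the *action*

$$\mathcal A:=\int_0^\tau|\dot\lambda(t)|^2\,dt+\iota\,\tau .\tag{4}$$

It is $O(N/P+\iota NP)$. Without slip it tends to $0$ as $P\to\infty$. With slip it can be made $O(N\sqrt\iota)$.

All theorems hold under Assumption 6 of Appendix B: the energy is smooth, confines the state, and saturates in the parameters. No convexity or uniqueness of minima is required. Constants $K$ and $O(\cdot)$ depend on the system, but not on $h,\beta,N,P,\iota$ or the examples. Constants $K_S$ may also depend on a horizon $S$.

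**Theorem 1.** *Let $\eta:=r_0h\beta$.*

*(a) There are diffeomorphisms $G_n$ of $\mathbb R^d$, determined by $h$, $\beta$ and $(x_n,y_n)$, such that*

$$G_n(u)=u-\eta\,\nabla_u\mathcal L(u,x_n,y_n)+O(h^2\beta+h\beta^2).\tag{5}$$

*Let $\bar u_n:=G_n\circ\dots\circ G_1(u_0)$. If $N\eta\le S$ and $\mathcal A\le1$, then $\mathbb E|u_n-\bar u_n|^2\le K_S\,\mathcal A$ for all $n\le N$.*

*(b) If the examples are i.i.d. and independent of $u_0$, then for every $N$,*

$$\frac1N\sum_{n=0}^{N-1}\mathbb E|\nabla J(u_n)|^2\le K\Big(\frac{1+\mathbb E\mathcal A}{N\eta}+h^2+\beta^2\Big).\tag{6}$$

Thus $\theta$ and $s$ may fluctuate widely and jump between basins, while the memory follows SGD. The coupling $r_0$ need not be small, and it causes no sample-dependent preconditioning. With $h=\beta=N^{-1/4}$ and $\mathcal A\le1$, (6) gives the usual rate $N^{-1/2}$ of nonconvex SGD (Ghadimi and Lan, 2013). Proofs are in Appendix B. Appendix A covers unequal and matrix-valued gears.

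**Remark.** Without slip, $du=-a\,dr$. At equilibrium, force balance gives $\langle a\rangle=-r\nabla_u\Phi$. A slow change of ratio therefore produces

$$du=r\,\nabla_u\Phi\;dr .\tag{7}$$

Strokes 2 and 4 add up to about $r_0h\,\nabla_u(\Phi|_{0}-\Phi|_{\beta})$, and $\partial_\beta\Phi|_{\beta=0}=\mathcal L$. This explains (5).

## 3 Reversible Learning: Passive Æqprop Attains the Landauer Bound

The work supplied by the operator is $W:=\int_0^\tau\partial_t\mathcal E\,dt$, where $\partial_t$ acts on the settings. It includes the work of presenting the examples.

We compare Passive Æqprop with all *isothermal procedures*. These are the non-exploding diffusions of $q=(\theta,a,s)$ of the form

$$dq=(-\Gamma_t\nabla\mathcal E_t+T\operatorname{div}\Gamma_t)\,dt+\sqrt{2T}\,\sigma_t\,dB,\qquad \Gamma_t=\sigma_t\sigma_t^\top ,\tag{8}$$

with the initial condition of Section 2 and integrable work. The energy $\mathcal E_t(q)$ and the matrix $\sigma_t(q)$ are smooth in $q$ and piecewise smooth in $t$. The energy is continuous in $t$, and equals the resting energy at times $0$ and $\tau$. Both are otherwise arbitrary. In particular, they may act on each parameter separately, and may be designed with full knowledge of $E$ and of the examples.

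Let $\Phi(u)$ denote the free energy at the resting settings. For a random memory with differential entropy $\operatorname{Ent}(u)$, define the nonequilibrium free energy and the *dissipation*

$$\mathcal F(u):=\mathbb E\,\Phi(u)-T\operatorname{Ent}(u),\qquad \mathcal D:=\mathbb EW-\big[\mathcal F(u(\tau))-\mathcal F(u_0)\big].$$

Whenever these appear, $u_0$ is assumed to have a density $\rho_0$ with finite entropy. Every isothermal procedure has $\mathcal D\ge0$. This is Landauer's principle in its general form (Landauer, 1961; Esposito and Van den Broeck, 2011). Equality is normally approached by tailoring the protocol to the energy and to the initial distribution. Passive Æqprop needs to know neither.

**Theorem 2.** *Let $N\eta\le S$. Put $\psi:=G_N\circ\dots\circ G_1$ and*

$$w(u):=\Phi(\psi(u))-\Phi(u)-T\log\det\partial_u\psi(u).$$

*(a) If $\mathcal A\le1$, then $|\mathbb E[W-w(u_0)]|\le K_S\mathcal A$ and $\mathbb E[(W-w(u_0))^2]\le K_S\mathcal A$. Moreover,*

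$$\Big|\log\det\partial_u\psi(u_0)+\eta\sum_{n=1}^N\operatorname{tr}\nabla^2_u\mathcal L(\bar u_{n-1},x_n,y_n)\Big|\le K_S(h+\beta).\tag{9}$$

*(b) If $\log\rho_0$ is $C^2$ with bounded first and second derivatives, then*

$$0\le\mathcal D\le K_S\,\mathcal A,\tag{10}$$

*where $K_S$ also depends on these bounds.*

So no isothermal procedure that produces the same distribution of trained memories can save more than $K_S\mathcal A$ in work.

Apart from a bounded change of free energy, the cost of training is $T$ times the trace of the Hessian of the loss, integrated along the trajectory. For fixed $S$, this remains bounded as the number of steps tends to infinity. In particular, there is no minimal energy per gradient step.

If the examples are random and independent of $u_0$, averaging (10) over them gives

$$\mathbb EW=\mathcal F(u(\tau))-\mathcal F(u_0)+T\,I\big(u(\tau);\text{examples}\big)+O(K_S\,\mathbb E\mathcal A).$$

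Here $\mathcal F$ refers to the unconditional laws and $I$ is the mutual information. Beyond the change in $\mathcal F$, each nat stored about the data costs exactly $T$ in the slow limit.

## 4 Passive Æqprop with Momentum: the Minimal Work of Training

Theorem 2 says that SGD is executed at the least possible cost. SGD itself may still be wasteful. Near a minimum $u^*$ whose Hessian has least eigenvalue $\mu$, accuracy $\delta$ requires a horizon of about $\mu^{-1}\log(1/\delta)$. By (9), the cost is about $T\mu^{-1}\operatorname{tr}\nabla^2J(u^*)\log(1/\delta)$, because stiff directions are contracted more than necessary. Weakly damped momentum (Polyak, 1964) contracts all directions at the same rate, and gears can produce it.

Give each parameter a companion parameter $\theta'_k$, with its own spring, memory $m_k$ and state $s'_k$. Add

$$\tfrac12\sum_k(s'_k-\cos\theta'_k)^2\ \text{ to }E,\qquad -e^{r_0^2T/2}\sum_ks'_k\ \text{ to }C .$$

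These terms depend on neither $E$ nor the data. The objective of the enlarged system is $J(u)-\sum_k\cos m_k$.

Each pair $(\theta_k,\theta_k')$ is connected to its two springs by the same $2\times2$ gear matrix. Strokes 2 and 4 move this matrix between $r_0\mathrm{Id}$ and $r_0\mathrm{Id}+hM$. Training has three stages:

- *descent*, with $M=\mathrm{Id}$;
- *damped oscillation*, with $M=\begin{pmatrix}0&-1\\1&\gamma\end{pmatrix}$ and $0<\gamma<2\sqrt\mu$;
- *recovery*, with $M=\begin{pmatrix}0&0\\0&-1\end{pmatrix}$, which lets the companions expand and return the work spent on compressing them.

Say that a procedure on the enlarged system *trains to accuracy $\delta$* if

$$\mathbb E|u(\tau)-u^*|^2\le\delta^2\quad\text{and}\quad\mathbb E|m(\tau)|^2\le1 .$$

The second condition prevents the companions from serving as an unlimited entropy sink.

**Theorem 3.** *Let $u^*$ be a local minimum of $J$ with positive definite Hessian. Let $(u_0,m_0)$ have a bounded density, with $m_0\in[-1,1]^d$ and with $u_0$ in a compact subset of the basin of $u^*$ for the gradient flow of $J$. Let the examples be i.i.d. and independent of $(u_0,m_0)$. There is a constant $K$ such that, for every $\delta\in(0,1)$:*

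*(a) every isothermal procedure that trains to accuracy $\delta$ has $\mathbb EW\ge dT\log(1/\delta)-K$;*

*(b) without slip, Passive Æqprop with momentum, for suitable stage lengths and $h,\beta,P$, trains to accuracy $\delta$ with $\mathbb EW\le dT\log(1/\delta)+K$.*

Part (a) applies even to a procedure that is told $u^*$ and only has to write it into the memory. So learning the parameters of an unknown system from examples costs, up to a constant, no more work than writing them. The procedure in (b) depends on the system only through a few scalar hyperparameters.

## 5 A Speed Limit for Learning Powered by the Nudge

We now keep the example fixed at $(x_0,y_0)$, which may encode a whole batch, and skip the strokes that change it. Call an isothermal procedure *nudge-powered* if $\mathcal E_t=\mathcal E_0+\beta(t)C$ with $|\beta(t)|\le\beta$ and $\beta(0)=\beta(\tau)=0$, and if the $s$-block of $\Gamma_t$ is at most the identity. The mobility may otherwise depend arbitrarily on time and on the state.

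**Theorem 4.** *Assume $|\nabla_sC|\le\ell$. Every nudge-powered procedure satisfies*

$$\mathcal D\ \ge\ \frac{(\mathbb EW)^2}{\ell^2\beta^2\tau}.$$

*Passive Æqprop is nudge-powered. With $h=\beta$, no slip, $N\eta\le S$ and $\rho_0$ as in Theorem 2(b), it satisfies*

$$\mathcal D\ \le\ \frac{K_S}{\beta^2\tau}.$$

Since $\Phi$ is bounded, any training that concentrates the memory enough must raise $\mathcal F$, and $\mathbb EW$ is at least this increase. In that case the two bounds match in both $\beta$ and $\tau$.

## 6 An Exactly Solvable Illustration

Take one parameter, no state, the energy $k\theta^2/2$ and the cost $(\theta-y)^2/2$. This example is outside Assumption 6, but (7) can be integrated by hand. The function $e^{-\Phi/T}$ is Gaussian in $u$, with mean $y_\beta=\beta y/(k+\beta)$ and variance $T\big(r^2+\frac1{k+\beta}\big)$. Raising the ratio multiplies $u-y_\beta$ by

$$c_\beta=\Big(\frac{1+(k+\beta)(r_0+h)^2}{1+(k+\beta)r_0^2}\Big)^{1/2}.$$

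One cycle is therefore

$$G(u)=y_\beta+\frac{c_0u-y_\beta}{c_\beta}=u-\frac{\eta}{1+kr_0^2}\Big(\frac{u}{1+kr_0^2}-y\Big)+O(h^2\beta+h\beta^2).$$

Since $\langle\theta\rangle=u/(1+kr_0^2)$, this agrees with (5). The mean output moves towards $y$, although the energy pulls it towards $0$. The Landauer cost of the cycle is $T\log(c_\beta/c_0)$.

## 7 Related Work

Earlier work falls into three groups.

**Self-updating systems.** The closest work is Scellier et al. (2022), from which we take the floating parameters and their quadratic coupling to a stored value. Falk et al. (2025) avoid a global phase signal by placing dissipative integral feedback in each synapse. López-Pastor and Marquardt (2023) train Hamiltonian systems using a time-reversal operation and a dissipative step. Ezraty et al. (2025) train linear networks from their boundary, with measured outputs and approximate gradients. In the isostatic networks of Tkachenko (2025) and of Mei and Serra-Garcia (2026), the free state exerts no force on the parameters, so there is nothing to cancel. Passive Æqprop cancels an arbitrary free-state force without feedback.

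**Thermodynamics of learning.** Goldt and Seifert (2017) and Seroussi et al. (2023) prove lower bounds on the cost and duration of learning. Hnybida and Verret (2025) derive learning-rate schedules that minimize the excess work of training harmonic energy-based models. To our knowledge, no earlier procedure is proved to train a general unknown system, including the physical update of its parameters, with vanishing dissipation.

**Tools.** The thermal form of the Eqprop gradient is known (see Massar and Mognetti, 2024). Net motion from a cycle of two controls is classical in nonholonomic mechanics (Brockett, 1989) and in stochastic pumps (Parrondo, 1998; Rahav et al., 2008). Equation (7) turns out to be the heat-flow transport of Kim and Milman (2012). Dissipation quadratic in the driving speed is familiar from Sivak and Crooks (2012). The lower bound of Theorem 4 is an entropic bound on a current, of the kind proved by Dechant and Sasa (2018). We derive it for degenerate mobilities from the identity of Jarzynski (1997) and Hummer and Szabo (2001). Our averaging lemma adapts the martingale decomposition of Gordin (1969).

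## 8 Discussion, Limitations, and Conclusion

Homeostatic control is not needed for agnostic gradient descent. Nudging and one global kinetic signal suffice, and the resulting procedure is thermodynamically reversible in the slow limit. Appendix C characterizes the passive couplings that produce gradient steps for every system.

The results have several limitations. The constants depend on the dimension and on the relaxation time of the system, which can be very long when there are deep wells, and $K_S$ may grow exponentially in $S$. The gears must slip little over the whole run. The work $W$ is net work, so the drive must be able to take energy back. As usual in stochastic thermodynamics, the cost of generating the control signals is not counted. We do not claim an analogue of the large-step Lyapunov property of Æqprop. Finally, these are theorems about the model (2), and we report no hardware or simulations.

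Within this model, a system that obeys detailed balance and is never observed can learn by gradient descent. It pays only for the free energy that learning stores in its parameters.

## Appendix A. A Generalization of Theorems 1 and 2: Matrix Gears

Replace the ratio by a $d\times d$ matrix $R$. In (2), $r\nabla_\theta E$ becomes $R^\top\nabla_\theta E$ and $r\,da$ becomes $R\,da$. The memory is $u=\theta-Ra$, and the loss is defined at a resting matrix $R_0$. In step $n$, strokes 2 and 4 move the gear between $R_0$ and $R_0+hR_n'$, where the matrices $R'_n$ are uniformly bounded. Keep $\eta=r_0h\beta$ and put $M_n:=R_n'R_0^\top/r_0$.

**Theorem 5.** *Theorem 1(a) and Theorem 2 hold for matrix gears, with $M_n\nabla_u\mathcal L$ in place of $\nabla_u\mathcal L$ in (5), and $\operatorname{tr}(M_n\nabla_u^2\mathcal L)$ in place of $\operatorname{tr}\nabla_u^2\mathcal L$ in (9).*

Sections 2 and 3 are the case $R_0=r_0\mathrm{Id}$, $R_n'=\mathrm{Id}$. Unknown, unequal gears correspond to fixed positive diagonal matrices $R_0$ and $R'$. They give each parameter its own learning rate, which does not depend on the example.

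## Appendix B. Proofs

The proofs are arranged as follows.

- Sections B.1 and B.2 give the notation, the assumption and its first consequences.
- Section B.3 studies the infinitely slow dynamics.
- Section B.4 proves an averaging lemma, whose error depends on the protocol only through the action.
- Section B.5 proves Theorems 5, 1 and 2, except for the inequality $\mathcal D\ge0$.
- Section B.6 proves that inequality and Theorem 4.
- Section B.7 proves Theorem 3.

### B.1 Notation

We work with matrix gears. Unless stated otherwise, the examples are fixed. Let $\xi=(x,y,\beta)$ and $\lambda=(R,\xi)$. The fast variable is $z=(a,s)$ and the slow variable is $p=(u,\lambda)$. Put

$$H(p,z):=\tfrac12|a|^2+E(u+Ra,x,s)+\beta C(s,y).$$

Let $\pi_p\propto e^{-H/T}dz$ be the Gibbs measure, with average $\langle\cdot\rangle_p$ and free energy $\Phi(p)$. The dynamics and the work are

$$\begin{aligned}
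dz&=-\nabla_zH\,dt+\sqrt{2T}\,dB,\\
du&=-\dot Ra\,dt-\iota\nabla_\theta E\,dt+\sqrt{2T\iota}\,dB^\theta,\\
dW&=\dot\xi\cdot\partial_\xi H\,dt .
\end{aligned}\tag{11}$$

The *frozen dynamics* is the equation for $z$ with $p$ held constant. It preserves $\pi_p$, and $Q_p$ denotes its transition operator over unit time. We write $\mathbb E_t$ for the expectation given the history up to time $t$. The class $C_b^\infty$ consists of the bounded functions whose derivatives of each order are bounded. The letter $c$ denotes small positive constants.

### B.2 Technical Assumption: Confined State, Saturating Parameters

**Assumption 6.** *The pairs $(x,y)$ lie in a compact convex set. The functions $E$ and $C$ are smooth. Uniformly in $\theta,x,y$ and $\beta\in[0,1]$:*

1. *each partial derivative of $E$ and $C$, including order zero, is bounded by a polynomial in $|s|$;*
2. *$s\cdot\nabla_s(E+\beta C)\ge c|s|^2-K$.*

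This covers, for example, Hopfield and predictive-coding networks of any depth with $\tanh$ activations, weights and biases $\tanh\theta_k$, and a quadratic cost. The settings $\lambda$ stay in a fixed compact convex set.

Choose an integer $l\ge1$ with $|\nabla_\theta E|\le K(1+|s|^l)$. Put $V(z):=1+|a|^2+|s|^{2l+2}$ and $\|f\|_k:=\sup_z|f(z)|/V(z)^k$.

**Lemma 7.** *(i) $\Phi$, $\mathcal L$ and $J$ are in $C_b^\infty$.*

*(ii) For each integer $k\ge1$, both the true and the frozen dynamics are non-exploding and satisfy $\mathbb E_tV(z(t'))^k\le KV(z(t))^k$ for $t'\ge t$.*

*(iii) For each $k\ge1$, uniformly in $p$, we have $\|(Q_p-\pi_p)^jf\|_k\le Ke^{-cj}\|f\|_k$ for all $j\ge0$.*

*Proof.* Integrating condition 2 along rays gives $H\ge c|z|^2-K$. By condition 1, $H$ and its derivatives in $p$ are bounded by polynomials in $|z|$, uniformly in $p$. So the partition function is bounded away from $0$ and lies in $C_b^\infty$. This gives (i), since $\mathcal L=\partial_\beta\Phi|_{\beta=0}$. It also shows that $\pi_p$ has uniformly bounded moments.

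Let $\mathcal G_p$ be the frozen generator. Condition 2 and Young's inequality give

$$\mathcal G_p|s|^{2n}\le-c|s|^{2n}+K,\qquad \mathcal G_p|a|^{2k}\le-|a|^{2k}+K(1+|s|^{2kl}).$$

Hence $V_k:=1+|a|^{2k}+|s|^{2k(l+1)}$, which is comparable to $V^k$, satisfies $\mathcal G_pV_k\le-cV_k+K$ for all $p$. This gives (ii).

The drift is bounded on each ball uniformly in $p$, and the noise is additive and nondegenerate. So the density of $Q_p$ is bounded below on compact sets, uniformly in $p$. We now use Harris' theorem in the form of Hairer and Mattingly (2011). It states that if $QV_k\le\alpha V_k+K$ with $\alpha<1$, and if $Q(z,\cdot)$ dominates a fixed nonzero measure on a sufficiently large sublevel set of $V_k$, then $Q^j$ converges geometrically in the $V_k$-weighted supremum norm. The constants depend only on these data. This is (iii). ∎

### B.3 The Ideal Flow

Since $\langle\nabla_aH\rangle_p=0$ and $\nabla_u\Phi=\langle\nabla_\theta E\rangle_p$, we have $\langle a\rangle_p=-R^\top\nabla_u\Phi$. Define

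$$v_t(u):=-\dot R\,\langle a\rangle_{(u,\lambda(t))}=\dot RR^\top\nabla_u\Phi(u,\lambda(t)).$$

Let $\varphi_{t,t'}$ be the flow of $v$ from time $t$ to time $t'$. We define $G_n$ as this flow over step $n$. It does not depend on $P$ or on the previous example.

**Lemma 8 (Ideal work).** *For $t\le t'$,*

$$\int_t^{t'}\dot\xi\cdot\partial_\xi\Phi\big(\varphi_{t,t''}(u),\lambda(t'')\big)\,dt''=\Phi\big(\varphi_{t,t'}(u),\lambda(t')\big)-\Phi\big(u,\lambda(t)\big)-T\log\det\partial_u\varphi_{t,t'}(u).$$

*Proof.* For any function $f(z)$ of polynomial growth, $\partial_{u_k}\langle f\rangle=-\operatorname{Cov}(f,\partial_{\theta_k}E)/T$. Therefore

$$T\operatorname{div}v_t=\langle\dot Ra\cdot\nabla_\theta E\rangle-\dot R\langle a\rangle\cdot\langle\nabla_\theta E\rangle=\dot R\cdot\partial_R\Phi+v_t\cdot\nabla_u\Phi .$$

Along the flow, this gives $\frac d{dt}\Phi=T\operatorname{div}v_t+\dot\xi\cdot\partial_\xi\Phi$. By Liouville's formula, the integral of $\operatorname{div}v$ is $\log\det\partial_u\varphi$. ∎

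**Lemma 9 (Ideal cycles).** *The expansions (5) and (9) hold in their matrix form. If $N\eta\le S$, then for all $t,t'\in[0,\tau]$, in either order, the first and second derivatives of $\varphi_{t,t'}$ and of $\log\det\partial_u\varphi_{t,t'}$ are bounded by $K_S$.*

*Proof.* The map $G_n$ is a composition of two flows of $C_b^\infty$ vector fields, each over a parameter interval of length $h$. Let $F(u;h,\beta)$ be either $G_n(u)-u$ or $\log\det\partial_uG_n(u)$. Then $F$ is in $C_b^\infty$ jointly in $(u,h,\beta)$, uniformly in $n$.

The function $F$ vanishes when $h=0$. It also vanishes when $\beta=0$, because stroke 4 then undoes stroke 2. Hence

$$F(u;h,\beta)=h\beta\int_0^1\!\!\int_0^1\partial_h\partial_\beta F(u;\alpha h,\alpha'\beta)\,d\alpha\,d\alpha' .$$

So $F$ and each of its derivatives in $u$ are $O(\eta)$, and

$$F=h\beta\,\partial_h\partial_\beta F(u;0,0)+O(h^2\beta+h\beta^2).$$

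At $h=0$ we have

$$\partial_hG_n=R'_nR_0^\top\nabla_u(\Phi|_0-\Phi|_\beta),\qquad \partial_h\log\det\partial_uG_n=\operatorname{div}\partial_hG_n .$$

Differentiating at $\beta=0$ gives (5) and

$$\log\det\partial_uG_n=-\eta\operatorname{tr}(M_n\nabla_u^2\mathcal L)+O(\eta(h+\beta)).$$

Summing over $n$ gives (9).

Let $b_j$ and $b_j'$ be the suprema of the first and second derivatives of a composition of $j$ consecutive maps $G_n$. The chain rule gives

$$b_j\le(1+K\eta)b_{j-1},\qquad b'_j\le(1+K\eta)b'_{j-1}+K\eta\,b_{j-1}^2 .$$

Both are therefore at most $K_S$. The log-Jacobian of the composition is a sum of at most $S/\eta$ terms, whose first two derivatives are at most $K_S\eta$.

The same argument applies to the maps $G_n^{-1}$, which are the cycles run backwards. Finally, $\varphi_{t,t'}$ involves at most two incomplete steps. These and their log-Jacobians have bounded derivatives. ∎

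### B.4 An Averaging Lemma

For a function $g(p,z)$, put

$$[g]_k:=\sup_p\|g(p,\cdot)\|_k+\sup_{p\ne p'}\frac{\|g(p,\cdot)-g(p',\cdot)\|_k}{|p-p'|}.$$

Call $g$ *centered* if $\langle g(p,\cdot)\rangle_p=0$ for all $p$. Write $(Qg)(p,\cdot):=Q_p\,g(p,\cdot)$.

**Lemma 10.** *Let $g_t$ be deterministic centered functions, measurable in $t$, with $[g_t]_k\le|\dot\lambda(t)|$. Then $Y:=\int_0^\tau g_t(p(t),z(t))\,dt$ satisfies*

$$|\mathbb EY|\le K\mathcal A,\qquad \mathbb EY^2\le K(\mathcal A+\mathcal A^2).$$

*Proof.* Below, $k'$ denotes an index that depends only on $k$ and on the system, and may grow from line to line.

Extend the process to $t<0$ by the stationary frozen dynamics at $p(0)$. By Lemma 7, all moments of $V(z(t))$ are then bounded uniformly in $t\le\tau$. Put

$$\omega(t)^2:=\int_{[t-1,t]\cap[0,\tau]}\big(|\dot\lambda|^2+\iota\big),\qquad\text{so that}\qquad\int_{-\infty}^\tau\omega^2\le\mathcal A .$$

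*Step 1: changing the drift.* Consider two processes on a unit time interval, with the same starting point and noise $\sqrt{2T}\,dB$. The first has an adapted drift $b_t$ and law $\nu$. The second is a frozen dynamics, with drift $\tilde b$ and law $\tilde\nu$. Girsanov's theorem gives

$$\mathrm{KL}(\nu\,|\,\tilde\nu)\le\frac1{4T}\,\mathbb E\int|b_t-\tilde b(z(t))|^2dt,$$

where the expectation is along the first process. By Cauchy–Schwarz and the inequality $\int(\sqrt{d\nu}-\sqrt{d\tilde\nu})^2\le\mathrm{KL}$,

$$|\nu f-\tilde\nu f|^2\le2(\nu f^2+\tilde\nu f^2)\,\mathrm{KL}(\nu\,|\,\tilde\nu).\tag{12}$$

The drift $-\nabla_zH$ is Lipschitz in $p$, with a constant polynomial in $z$. So (12) and Lemma 7(ii) give

$$\|(Q_p-Q_{p'})f\|_{k'}\le K|p-p'|\,\|f\|_k .$$

The same bound holds for $\pi_p-\pi_{p'}$, by differentiating the Gibbs density.

*Step 2: decay.* Let $\tilde Q_p:=Q_p-\pi_p$. For centered $g$, with $g_p=g(p,\cdot)$, we have $Q_p^jg_p=\tilde Q_p^jg_p$ and

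$$\tilde Q_p^jg_p-\tilde Q_{p'}^jg_{p'}=\tilde Q_p^j(g_p-g_{p'})+\sum_{i<j}\tilde Q_p^i(\tilde Q_p-\tilde Q_{p'})\tilde Q_{p'}^{\,j-1-i}g_{p'} .$$

Lemma 7(iii) and Step 1 then give, after decreasing $c$,

$$[Q^jg]_{k'}\le Ke^{-cj}[g]_k .\tag{13}$$

*Step 3: one unit of time.* Let $t'\in[t-1,t]$. By (11), Minkowski's inequality, Lemma 7(ii) and $\iota\le1$,

$$\big(\mathbb E_{t-1}|p(t')-p(t-1)|^4\big)^{1/4}\le K\omega(t)\,V(z(t-1)).$$

Hence the conditional law of $z$ on $[t-1,t]$ has relative entropy at most $K\omega(t)^2V(z(t-1))^{k'}$ with respect to the dynamics frozen at $p(t-1)$. For any $g$, first replace $p(t)$ by $p(t-1)$ using the Lipschitz bound, and then apply (12). This gives

$$\big|\mathbb E_{t-1}\,g(p(t),z(t))-(Qg)(p(t-1),z(t-1))\big|\le K[g]_k\,\omega(t)\,V(z(t-1))^{k'}.\tag{14}$$

*Step 4: telescoping.* Let $g_{t,j}:=(Q^jg_t)(p(t-j),z(t-j))$. By (13), $g_{t,j}\to0$ in $L^2$ as $j\to\infty$. Therefore $g_{t,0}=\sum_{j\ge0}(X_{t,j}+X'_{t,j})$, where

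$$X_{t,j}:=g_{t,j}-\mathbb E_{t-j-1}\,g_{t,j},\qquad X'_{t,j}:=\mathbb E_{t-j-1}\,g_{t,j}-g_{t,j+1}.$$

By (13) and (14),

$$\|X_{t,j}\|_{L^2}\le Ke^{-cj}|\dot\lambda(t)|,\qquad\|X'_{t,j}\|_{L^2}\le Ke^{-cj}|\dot\lambda(t)|\,\omega(t-j).$$

The variables $X_{t,j}$ have mean zero, and $X_{t,j}$ is orthogonal to $X_{t',j}$ when $|t-t'|\ge1$. Thus

$$\mathbb E\Big(\int_0^\tau X_{t,j}\,dt\Big)^2\le Ke^{-2cj}\iint_{|t-t'|<1}|\dot\lambda(t)|\,|\dot\lambda(t')|\,dt\,dt'\le Ke^{-2cj}\mathcal A .$$

By Cauchy–Schwarz, $\|\int_0^\tau X'_{t,j}\,dt\|_{L^2}\le Ke^{-cj}\mathcal A$. Summing over $j$ proves both claims. ∎

### B.5 Proof of the SGD and Landauer Properties (Theorems 5, 1 and 2)

Fix an interval $[t_0,t_1]$, a $C^2$ function $f$ of the memory, and $\chi\in\{0,1\}$. Define

$$f_t(u):=f(\varphi_{t,t_1}(u))+\chi\int_t^{t_1}\dot\xi\cdot\partial_\xi\Phi\big(\varphi_{t,t'}(u),\lambda(t')\big)\,dt' .$$

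This is the value that the ideal flow predicts for $f$ plus $\chi$ times the remaining work. The error of this prediction is

$$\mathrm{Err}:=f(u(t_1))+\chi\int_{t_0}^{t_1}dW-f_{t_0}(u(t_0)).$$

**Proposition 11.** *If $|\nabla f_t|$ and $|\nabla^2f_t|$ are at most $K_0$, with $K_0\ge1$, then*

$$|\mathbb E\,\mathrm{Err}|\le KK_0\,\mathcal A,\qquad\mathbb E\,\mathrm{Err}^2\le KK_0^2(\mathcal A+\mathcal A^2).$$

*The same bounds hold for a sum of such errors over disjoint intervals.*

*Proof.* By construction, $\partial_tf_t+v_t\cdot\nabla f_t+\chi\,\dot\xi\cdot\partial_\xi\Phi=0$. Itô's formula and (11) give

$$\mathrm{Err}=\int g_t(p(t),z(t))\,dt+\iota\int\big(T\Delta f_t-\nabla f_t\cdot\nabla_\theta E\big)\,dt+\sqrt{2T\iota}\int\nabla f_t\cdot dB^\theta,$$

where

$$g_t(p,z)=-\nabla f_t(u)\cdot\dot R(t)\big(a-\langle a\rangle_p\big)+\chi\,\dot\xi(t)\cdot\big(\partial_\xi H-\langle\partial_\xi H\rangle_p\big).$$

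The function $g_t$ is centered, and $[g_t]_k\le KK_0|\dot\lambda(t)|$ for a fixed $k$. So Lemma 10 bounds the first integral. The second has $L^2$ norm at most $KK_0\iota\tau$. The third has mean zero and variance at most $2TK_0^2\iota\tau$.

For several intervals, define $g_t$ piecewise and apply Lemma 10 once. ∎

*Proof of Theorem 5, and hence of Theorems 1(a) and 2.* Lemma 9 gives (5) and (9). The other claims follow from three choices in Proposition 11.

For the trajectory, take $t_0=0$, let $t_1$ be the end of step $n$, let $f$ be a coordinate function, and set $\chi=0$. Then $\mathrm{Err}$ is a coordinate of $u_n-\bar u_n$, and Lemma 9 allows $K_0=K_S$.

For the work, take $[t_0,t_1]=[0,\tau]$, $f=0$ and $\chi=1$. By Lemma 8, $\mathrm{Err}=W-w(u_0)$. Lemmas 7–9 allow $K_0=K_S$.

For the dissipation, let $\bar\rho_t$ be the image of $\rho_0$ under $\varphi_{0,t}$, so that

$$\log\bar\rho_t=\log\rho_0\circ\varphi_{t,0}+\log\det\partial_u\varphi_{t,0}.$$

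By Lemma 9, the first two derivatives of $\log\bar\rho_t$ are bounded by $K_S$. On $[0,\tau]$, take $f=-\Phi-T\log\bar\rho_\tau$ and $\chi=1$. Lemma 8 and the change of variables formula give

$$f_t=-\Phi(\cdot,\lambda(t))-T\log\bar\rho_t .$$

Hence

$$\mathbb EW-\mathbb E\big[\Phi(u(\tau))+T\log\bar\rho_\tau(u(\tau))\big]+\mathcal F(u_0)\le K_S\mathcal A .$$

By Gibbs' inequality, $\operatorname{Ent}(u(\tau))\le-\mathbb E\log\bar\rho_\tau(u(\tau))$. The left side is therefore at least $\mathcal D$. That $u(\tau)$ has a density and that $\mathcal D\ge0$ are shown in Lemma 12 below. ∎

*Proof of Theorem 1(b).* Condition on the examples, and apply Proposition 11 to the $N$ steps with $f=J$ and $\chi=0$. Each interval contains a single cycle, so $K_0$ does not depend on $N$. Averaging over the examples gives

$$\sum_{n=1}^N\mathbb E\big[J(u_n)-J(G_n(u_{n-1}))\big]\le K\,\mathbb E\mathcal A .$$

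Example $n$ is independent of $u_{n-1}$. Write $\nabla J$ for $\nabla J(u_{n-1})$. By (5) and Taylor's formula,

$$\begin{aligned}
\mathbb E\big[J(G_n(u_{n-1}))-J(u_{n-1})\big]&\le-\eta\,\mathbb E|\nabla J|^2+K\eta(h+\beta)\,\mathbb E|\nabla J|+K\eta^2\\
&\le-\tfrac\eta2\,\mathbb E|\nabla J|^2+K\eta(h^2+\beta^2).
\end{aligned}$$

Sum over $n$, add the previous inequality, and use that $J$ is bounded. ∎

### B.6 Proof of the Lower Bounds (Theorem 4)

**Lemma 12.** *For every isothermal procedure, $u(\tau)$ has a density, and every probability density $\rho$ satisfies*

$$\mathbb E\big[\Phi(u(\tau))+T\log\rho(u(\tau))\big]-\mathcal F(u_0)\le\mathbb EW .\tag{15}$$

*In particular, $\mathcal D\ge0$. If the procedure is nudge-powered and $|\nabla_sC|\le\ell$, then for any $\kappa\in\mathbb R$ the right side may be replaced by*

$$(1-\kappa)\,\mathbb EW+\tfrac14\kappa^2\ell^2\beta^2\tau .$$

*Proof.* Suppose first that $\sigma_t$ vanishes outside a ball. For a smooth, compactly supported $f$, let

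$$F_t(q):=\mathbb E\Big[e^{-\frac1T\int_t^\tau dW}f(q(\tau))\ \Big|\ q(t)=q\Big].$$

This function has compact support and solves the backward equation

$$\partial_tF_t+Te^{\mathcal E_t/T}\operatorname{div}\big(e^{-\mathcal E_t/T}\Gamma_t\nabla F_t\big)=F_t\,\partial_t\mathcal E_t/T .$$

So $\int F_te^{-\mathcal E_t/T}dq$ is constant in time. This is the Jarzynski–Hummer–Szabo identity:

$$\int e^{-\mathcal E_0/T}\,\mathbb E_q\big[e^{-W/T}f(q(\tau))\big]\,dq=\int e^{-\mathcal E_0/T}f\,dq,$$

where $\mathbb E_q$ refers to the process started at $q$. It extends to all measurable $f\ge0$.

In the nudge-powered case, apply this identity to the energies $\mathcal E_t-\kappa\beta(t)C$, whose work is $(1-\kappa)W$. By Girsanov's theorem, the corresponding path law has density

$$Z=\exp\Big(\int\zeta\cdot dB-\tfrac12\int|\zeta|^2dt\Big),\qquad\zeta=\frac{\kappa\beta(t)\,\sigma_t^\top\nabla C}{\sqrt{2T}},$$

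with respect to the original one. For a general isothermal procedure, take $\kappa=0$ and $Z=1$.

Now let $\sigma_t$ be arbitrary. Cut it off outside a ball, keep only the paths that stay in that ball, and let the ball grow. Monotone convergence gives

$$\int e^{-\mathcal E_0/T}\,\mathbb E_q\big[Z\,e^{-(1-\kappa)W/T}f(q(\tau))\big]\,dq\le\int e^{-\mathcal E_0/T}f\,dq .$$

Taking for $f$ the indicator of a null set shows that $q(\tau)$, and hence $u(\tau)$, has a density.

Next take $f=\rho(u)e^{\Phi(u)/T}$. The change of variables $(\theta,a)\mapsto(u,a)$ has Jacobian $1$, so the right side equals $1$. The initial density of $q$ is $\rho_0(u)e^{(\Phi(u)-\mathcal E_0)/T}$. Therefore

$$\mathbb E\Big[Z\,e^{-(1-\kappa)W/T}\,\frac{\rho(u(\tau))\,e^{\Phi(u(\tau))/T}}{\rho_0(u_0)\,e^{\Phi(u_0)/T}}\Big]\le1 .$$

In the nudge-powered case $\nabla C\cdot\Gamma_t\nabla C\le\ell^2$, so $\mathbb E\log Z\ge-\kappa^2\ell^2\beta^2\tau/(4T)$. Jensen's inequality now gives both bounds. Choosing for $\rho$ the density of $u(\tau)$ in (15) gives $\mathcal D\ge0$. ∎

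*Proof of Theorem 4.* With the same choice of $\rho$, Lemma 12 gives

$$\mathcal D\ge\kappa\,\mathbb EW-\tfrac14\kappa^2\ell^2\beta^2\tau .$$

Maximizing over $\kappa$ proves the lower bound.

The dynamics (2) has the form (8), with a mobility whose $s$-block is the identity. So Passive Æqprop is nudge-powered. With $h=\beta$ and no slip, $\tau=4NP$ and $N\le S/(r_0\beta^2)$. Hence

$$\mathcal A=\frac{4N\beta^2}{P}=\frac{16N^2\beta^2}{\tau}\le\frac{16S^2}{r_0^2\beta^2\tau},$$

and (10) gives the upper bound. ∎

### B.7 Proof of the Minimal Work Property (Theorem 3)

The enlarged system satisfies Assumption 6. At rest, the companions are independent of the original system. Integrating out $s'$ leaves $\theta'_k$ Gaussian, with mean $m_k$ and variance $r_0^2T$. Thus

$$\langle s_k'\rangle=\langle\cos\theta'_k\rangle=e^{-r_0^2T/2}\cos m_k,$$

and the objective is $\tilde J(u,m)=J(u)-\sum_k\cos m_k$, as claimed.

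*Part (a).* Apply (15) conditionally on the examples, with $\rho$ the density of $\mathcal N(u^*,\delta^2\mathrm{Id})\otimes\mathcal N(0,\mathrm{Id})$, and average. Training to accuracy $\delta$ implies

$$\mathbb E\log\rho(u(\tau),m(\tau))\ge d\log(1/\delta)-d\log(2\pi)-1 .$$

Since $\Phi$ is bounded and the initial entropy is finite, (a) follows.

*Part (b).* We first study the flow of the vector field $-M\nabla\tilde J$. Its time variable $\sigma$ corresponds to $n\eta$. Put $e:=(u-u^*,m)$.

In the second stage the flow is

$$\frac{du}{d\sigma}=\sin m,\qquad\frac{dm}{d\sigma}=-\nabla J(u)-\gamma\sin m,$$

with $\sin$ applied componentwise. Its linearization at $e=0$ splits into $2\times2$ blocks. Their characteristic polynomials are $X^2+\gamma X+\mu_i$, where the $\mu_i\ge\mu>\gamma^2/4$ are the eigenvalues of $\nabla^2J(u^*)$. Each block has two distinct eigenvalues with real part $-\gamma/2$.

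So there is a Euclidean norm $|\cdot|_*$ in which the linearized flow multiplies all lengths by $\exp(-\gamma\sigma/2)$. The nonlinear flow then satisfies

$$\frac{d}{d\sigma}|e|_*\le-\frac\gamma2|e|_*+K|e|_*^2 .$$

If $|e(0)|_*\le\gamma/(4K)$, this implies $|e(\sigma)|_*\le2|e(0)|_*\exp(-\gamma\sigma/2)$. Hence there is a neighborhood $\mathcal U$ of $0$, independent of $\delta$, from which $|e(\sigma)|\le\frac12\exp(-\gamma\sigma/2)$ for all $\sigma\ge0$.

We choose the lengths of the stages as follows.

1. *Descent* is the gradient flow of $\tilde J$. It brings the compact set of initial values into $\mathcal U$ in a time independent of $\delta$. Its log-Jacobian is at least $-K$.
2. *Damped oscillation* runs for a time $(2/\gamma)\log(1/\delta)$, after which $|e|\le\delta/2$. Its divergence is $-\gamma\sum_k\cos m_k\ge-\gamma d$. So its log-Jacobian is at least $-2d\log(1/\delta)$.
3. *Recovery* runs for a time $\log(1/\delta)$. Here $u$ is constant and $dm/d\sigma=\sin m$, so $|m(\sigma)|\le\frac\delta2\exp(\sigma)\le\frac12$. The divergence is $\sum_k\cos m_k\ge d-|m|^2/2$. So the log-Jacobian is at least $d\log(1/\delta)-1$.

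The flow thus ends with $|u-u^*|\le\delta/2$ and $|m|\le1/2$. Its total log-Jacobian is at least $-d\log(1/\delta)-K$.

Now fix $\delta$, so that the total horizon $S$ is fixed, and let $h=\beta\to0$. By Theorem 5, the ideal iterates form an Euler scheme for this flow. Each step has a bias $O(\eta\beta)$ and a martingale increment of size $O(\eta)$, which comes from the random example. By Gronwall's lemma, the iterates converge to the flow in $L^2$, uniformly in $n$ and in the initial value.

Each example is independent of the preceding iterate. So in the expectation of (9) we may replace the Hessian of the loss by $\nabla^2\tilde J$. It follows that the expected log-Jacobian of $\psi$ converges to that of the flow. For small enough $h=\beta$, we get

$$\mathbb E\,w(u_0,m_0)\le dT\log(1/\delta)+K,$$

with $K$ independent of $\delta$.

Finally, keep $h$ and $\beta$ fixed and let $P\to\infty$. Then $\mathcal A\to0$, uniformly in the examples. By Theorem 5, the true memory converges in $L^2$ to the ideal one, and $\mathbb EW\to\mathbb E\,w(u_0,m_0)$. For $P$ large enough, the procedure trains to accuracy $\delta$ with the stated work. ∎

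## Appendix C. From Æqprop to Passive Æqprop

In Æqprop, homeostasis enforces $u=\theta+\varepsilon\,\partial_\theta E$. If $\varepsilon$ is increased while $\theta$ is held still, the controller must move $u$ by $du=\nabla_u\Phi\,d\varepsilon$, where $\Phi$ is taken at zero temperature. With $\varepsilon=r^2$, equation (7) reads $du=\frac12\nabla_u\Phi\,d\varepsilon$. A gear thus performs exactly half of the homeostatic correction by itself, and the factor $\frac12$ affects only the learning rate.

We can also determine which other passive couplings have this property in the slow limit. Replace $|a|^2/2$ by a smooth energy $U(\theta,a)$. Let the conserved quantity be a smooth function $u=\Psi_r(\theta,a)$, where $a\mapsto\Psi_r(\theta,a)$ is a diffeomorphism. In the coordinates $(u,\theta)$, let $k_r$ be the density of the measure $e^{-U/T}d\theta\,da$, and let $\nu_r:=\partial_r\Psi_r$.

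The quasi-static model is $du=\langle\nu_r\rangle\,dr$. As in Lemma 9, a small cycle then moves $u$ by $-h\beta\,\partial_\beta\langle\nu_r\rangle$ to leading order. In the next statement, a *system* is any compactly supported probability measure on $(\theta,s)$, standing for $e^{-E/T}d\theta\,ds$, together with a continuous cost.

**Proposition 13.** *Let $M(u,r)$ be a smooth matrix field. The identity*

$$\partial_\beta\langle\nu_r\rangle\big|_{\beta=0}=M\,\nabla_u\langle C\rangle\big|_{\beta=0}$$

*holds for every system if and only if $\nu_r=b-TM\nabla_u\log k_r$ for some $b(u,r)$ independent of $\theta$. In that case,*

$$\partial_rk_r=\operatorname{div}_u\big(TM\nabla_uk_r-b\,k_r\big).\tag{16}$$

*Proof.* Differentiating the Gibbs weights gives

$$\partial_\beta\langle\nu_r\rangle=-\operatorname{Cov}(\nu_r,C)/T,\qquad\nabla_u\langle C\rangle=\operatorname{Cov}(\nabla_u\log k_r,C).$$

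The identity is thus equivalent to $\operatorname{Cov}(\nu_r+TM\nabla_u\log k_r,\,C)=0$. This holds if the first argument does not depend on $\theta$. Conversely, take a measure supported on two points $(\theta_1,s_1)$ and $(\theta_2,s_2)$ with different costs. The covariance vanishes only if the first argument takes the same value at $\theta_1$ and $\theta_2$.

Finally, $e^{-U/T}d\theta\,da$ does not depend on $r$. So $\partial_rk_r+\operatorname{div}_u(k_r\nu_r)=0$, which gives (16). ∎

For positive definite $M$, (16) is a Fokker–Planck equation. A passive coupling therefore yields gradient descent for every system exactly when the global signal moves the memory with the current of a diffusion whose coefficients do not depend on $\theta$. The gear corresponds to the heat equation, with $M=r\,\mathrm{Id}$ and $b=0$.
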